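\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{The}{Theorem}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\numberwithin{equation}{section} \numberwithin{The}{section}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{Dominance of survival functions in paired samples: How far independence can be relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belzunce, Mart\'{\i}nez-Riquelme and Valenciano test dominance of two survival functions through the largest difference of the Kaplan-Meier estimators, with a critical value derived for independent samples. We study the asymptotic size of this test for paired samples, on a fixed interval, with continuous marginals and with censoring independent of the lifetimes. Positive dependence does not protect the test. For every continuous lifetime distribution we construct stochastically increasing pairs, with a common censoring time that is heavy at late times, for which the size is arbitrarily close to one. If instead the joint survival function is totally positive of order two, as in shared frailty models, the size at nominal level $\alpha$ is at most $(1+o(1))\alpha$ as $\alpha\to0$, uniformly over the lifetime and censoring distributions. Without censoring, we find the asymptotically least favourable pairing for all levels up to $0.001$. It is a half-turn of the quantile scale, and its null distribution is an explicit series.
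\end{abstract}

\section{Introduction}

Lifetimes often come in pairs. Twins, the two eyes of a patient and matched subjects in an observational study are common examples. Such data are frequently analysed as two independent samples, either for convenience or because the links between the records are not available. The usual justification is that the members of a pair are positively dependent, so that ignoring the pairing overstates the variance and gives a conservative test.

This paper examines that justification for the test of Belzunce, Mart\'{\i}nez-Riquelme and Valenciano \cite{BMV}, which extends the approach of \cite{BD} to right-censored data. For lifetimes $T$ and $U$ with survival functions $S_T$ and $S_U$, the null hypothesis is
\[
H_0: S_T(t)\le S_U(t)\text{ for all }t\in(0,\tau).
\]
With two samples of size $n$ and Kaplan-Meier estimators $\hat S_T$ and $\hat S_U$, the statistic is
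\[
\Delta_n=(n/2)^{1/2}\sup_{t\in(0,\tau)}\{\hat S_T(t)-\hat S_U(t)\}.
\]
Theorem 2.1 of \cite{BMV} states that, for independent samples and under $H_0$,
\begin{equation}\label{bmv}
\lim_{n\to\infty}P(\Delta_n>\delta)\le P\Big(\sup_{t\in(0,\tau)}G_{T,U}(t)>\delta\Big),
\end{equation}
where $G_{T,U}$ is a Gaussian process determined by the marginal distributions. Paired samples are listed there as a topic for future research. We ask to what extent \eqref{bmv} survives pairing.

The closest earlier results concern uncensored data. Hollander, Pledger and Lin \cite{HPL} proved that the Wilcoxon test is asymptotically conservative under positive quadrant dependence. Rinott and Pollak \cite{RP} proved the same for the Kolmogorov-Smirnov test and several others when the joint density is a positive semidefinite kernel. Other work takes the observed pairing into account, see \cite{LMW,BC} for dominance tests and \cite{Dobler} for censored pairs. The preprint \cite{Hidden} calibrates a different, feature-based test against a hidden pairing. We know of no earlier determination of the worst case for the supremum statistic, with or without censoring.

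Recall that $(T,U)$ is \emph{stochastically increasing} (SI) if the conditional law of each variable increases stochastically with the value of the other. A function $f\ge0$ is \emph{totally positive of order two} (TP$_2$) if $f(s,t)f(s',t')\ge f(s,t')f(s',t)$ for $s<s'$ and $t<t'$. The classical notions of positive dependence form a chain \cite{BP}:
\[
\begin{gathered}
\text{TP$_2$ density}\Rightarrow\text{SI}\Rightarrow\text{right tail increasing}\\
\Rightarrow\text{associated}\Rightarrow\text{positively quadrant dependent}.
\end{gathered}
\]
A TP$_2$ density also gives a TP$_2$ joint survival function. Under assumptions A1 and A2 below we prove the following.
\begin{enumerate}
\item For SI pairs, and hence for every later notion in the chain, the asymptotic size can be arbitrarily close to one. In the example very few subjects are followed up to $\tau$. If $H_C(\tau)$ and $H_D(\tau)$, the probabilities of remaining uncensored at $\tau$, are bounded below, the worst size over all pairings is $\alpha^{1/2+o(1)}$ as the nominal level $\alpha$ tends to $0$.
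\item For a TP$_2$ joint survival function, the worst size is $(1+o(1))\alpha$ as $\alpha\to0$, however heavy the censoring.
\item Without censoring, the best bound in \eqref{bmv} that holds for all pairings is given by an explicit series whenever $\sqrt2\,\delta\ge10/3$. For smaller $\delta$ we obtain upper and lower bounds.
\end{enumerate}

Section 2 treats censored pairs. Section 3 finds the least favourable pairing for uncensored data, and Section 4 gives numerical consequences. Section 5 discusses what remains open.

\section{Size of the test. The case of paired censored samples}

Let $(T_i,U_i,C_i,D_i)$, $i=1,\ldots,n$, be independent copies of $(T,U,C,D)$, where $C$ censors $T$ and $D$ censors $U$. The censoring times may be infinite, and their survival functions are $H_C$ and $H_D$. As in \eqref{bmv}, $\tau$ is fixed. We make two assumptions.

A1: The functions $S_T,S_U,H_C,H_D$ are continuous, equal to $1$ at $0$ and positive at $\tau$, and $S_T(\tau)<1$.

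A2: The vectors $(T,U)$ and $(C,D)$ are independent.

We write $W$ for a standard Brownian motion, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

Put $L_T(t)=I(T>t)/S_T(t)$. Uniformly on $[0,\tau]$, the estimator $\hat S_T(t)$ is asymptotically linear \cite{BrC,LS}, with influence function
\begin{equation}\label{infl}
S_T(t)\int_0^t\frac{I(C\ge s)}{H_C(s)}\,dL_T(s).
\end{equation}
The same holds for $\hat S_U$. Therefore $\sqrt n\{\hat S_T-\hat S_U-(S_T-S_U)\}$ converges weakly to a continuous centred Gaussian process
\[
G=S_TM_T-S_UM_U,
\]
where $(M_T,M_U)$ has the covariances of the two integrals \eqref{infl}. Marginally, $M_T$ is a Brownian motion in the clock $a_T(t)=\int_0^t H_C^{-1}\,d(1/S_T)$, and similarly for $M_U$. Making $M_T$ and $M_U$ independent turns $G$ into $\sqrt2\,G_{T,U}$.

Let $\Gamma=\{t\in[0,\tau]:S_T(t)=S_U(t)\}$, and let $S$ denote the common value on $\Gamma$. Under $H_0$ the drift $\sqrt n(S_T-S_U)$ is nonpositive, vanishes on $\Gamma$, and tends to $-\infty$ uniformly outside every neighbourhood of $\Gamma$. Hence
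\begin{equation}\label{limit}
\sqrt2\,\Delta_n\to\max_{t\in\Gamma}G(t)\quad\text{in distribution}.
\end{equation}
Such maxima have no atoms in $(0,\infty)$, see \cite{Ts}.

For $0<\alpha<1/2$, let $\delta_\alpha$ make the right-hand side of \eqref{bmv} equal to $\alpha$, and define the asymptotic size
\[
\rho_\alpha=\lim_{n\to\infty}P(\Delta_n>\delta_\alpha).
\]
Replacing $\delta_\alpha$ by a consistent estimator does not change this limit. With $M=M_T-M_U$, $A=a_T+a_U$ and $b=\sqrt2\,\delta_\alpha/S$, we have
\begin{equation}\label{basic}
\begin{aligned}
\rho_\alpha&=P\big(M(t)>b(t)\text{ for some }t\in\Gamma\big),\\
\alpha&\ge P\big(W(A(t))>b(t)\text{ for some }t\in\Gamma\big).
\end{aligned}
\end{equation}

We begin with the example.

\begin{The}\label{one}
Let $S$ be any continuous survival function of a positive finite lifetime, and let $0<\alpha<1/2$ and $\varepsilon>0$. There are $\tau$ and a model satisfying A1 and A2 such that $S_T=S_U=S$, $C=D$, the pair $(T,U)$ is exchangeable and SI, and
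\[
P(T\ne U)\le\varepsilon,\qquad P(C<T)\le\varepsilon,\qquad \rho_\alpha\ge1-\varepsilon .
\]
\end{The}

The idea is that an SI pair can be negatively dependent among the subjects still at risk at a given time. Censoring magnifies the contribution of those subjects, and it can do so on many time scales at once.

\begin{proof}
Fix $0<q\le\min(10^{-3},\varepsilon/2)$. The integer $K$ will tend to infinity.

\emph{The lifetimes.} For $k=1,\ldots,K$, the points
\[
2q^{k+1}<(\tfrac12+q)q^k<q^k<(\tfrac32-q)q^k
\]
delimit three cells of equal length, which we number from left to right and call block $k$. The blocks are disjoint and lie in $(0,2q)$. Let $V$ be uniform on $(0,1)$. If $V$ is in no block, put $V'=V$. If $V$ is in cell $i$ of a block, choose cell $j$ of that block with probability $P_{ij}$ and let $V'$ be uniform on it, where
\[
(P_{ij})=\frac12\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}.
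\]
The matrix is symmetric and its rows increase stochastically. So $(V,V')$ is exchangeable and SI. Define $T$ and $U$ by $\{T>t\}=\{V<S(t)\}$ and $\{U>t\}=\{V'<S(t)\}$. This pair is also exchangeable and SI, its marginals are $S$, and $P(T\ne U)\le2q$.

\emph{The censoring.} Let $C=D$ have the survival function $H$ that starts at $1$, falls linearly in $S(t)$ from $q^{k-1}$ to $q^k$ on
\[
I_k=\{t:(1-q)q^k\le S(t)\le q^k\},\qquad k=1,\ldots,K,
\]
and is constant on each remaining interval. Then $P(C<T)\le q$. Choose $\tau$ with $S(\tau)=q^{K+1}$.

\emph{The critical value.} Here $G_{T,U}$ has the law of $S(t)W(a_T(t))$. If $0\le k\le K$ and $q^{k+1}\le S(t)\le q^k$, then $a_T(t)\le q^{1-2k}+q^{-k}(1/S(t)-q^{-k})$, that is,
\[
1/S(t)\ge q^ka_T(t)+(1-q)q^{-k}.
\]
For $c_1,c_2>0$, $W$ crosses the line $u\mapsto c_1u+c_2$ with probability $e^{-2c_1c_2}$. Summing over $k$ gives $\alpha\le(K+1)e^{-2(1-q)\delta_\alpha^2}$, so
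\begin{equation}\label{crit}
\sqrt2\,\delta_\alpha\le(0.708+o(1))\sqrt{2\log K}.
\end{equation}

\emph{The statistic.} Put $L=L_T-L_U$, and let $\nu$ be the measure with $\nu([0,t])=1/H(t)$. The weights in \eqref{infl} satisfy
\[
E\,\frac{I(C\ge s)I(C\ge s')}{H(s)H(s')}=\frac1{H(s\wedge s')}.
\]
By Fubini's theorem,
\[
\cov(G(t),G(t'))=\int_{[0,t\wedge t']}E[\zeta(s,t)\zeta(s,t')]\,\nu(ds),
\]
where $\zeta(s,t)=S(t)\{L(t)-L(s)\}$. The measure $\nu$ has mass $1$ on $I_0=\{0\}$, mass $(1-q)q^{-k}$ on $I_k$ for $k\ge1$, and no other mass. Splitting the integral accordingly, we may write $G=G_0+\cdots+G_K$ with independent centred Gaussian terms.

Choose $t_k$ with $S(t_k)=(\frac12+q)q^k$, and let $s\in I_k$. Suppose that one of $V,V'$ lies in cell 2 of block $k$, below $(1-q)q^k$. If the other lies in cell 1, then $|\zeta(s,t_k)|=1$. If the other lies in cell 3, then $|\zeta(s,t_k)|=S(t_k)/S(s)\ge\frac12$. Each of these two events has probability $(\frac12-2q)q^k$. Therefore
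\[
\var G_k(t_k)\ge\tfrac54(\tfrac12-2q)(1-q)\ge\tfrac58(1-5q).
\]
For $j>k$ we have $G_j(t_k)=0$. For every $s\le t_k$ we have $E\zeta(s,t_k)^2\le4S(t_k)\le4q^k$, and $\nu(I_0\cup\cdots\cup I_{k-1})=q^{1-k}$. So $\sum_{j<k}G_j(t_k)$ has variance at most $4q$.

The variables $G_k(t_k)$ are independent. Using this for their maximum, and a union bound for the remainders, we get
\[
\max_{1\le k\le K}G(t_k)\ge\Big(\sqrt{\tfrac58(1-5q)}-2\sqrt q-o_P(1)\Big)\sqrt{2\log K}.
\]
The constant is at least $0.725$. By \eqref{limit} and \eqref{crit}, $\rho_\alpha\to1$ as $K\to\infty$.
\end{proof}

By exchangeability, the tests in the two directions both reject with limiting probability at least $1-2\varepsilon$. Two identical survival functions are then declared to cross.

In the example $H(\tau)=q^K$ is very small. The next result shows that, at small nominal levels, every such example must have this feature.

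\begin{Pro}\label{light}
For each $\gamma\in(0,1/2)$ there is a constant $c_\gamma$ such that, under A1, A2 and $H_0$, if $H_C(\tau),H_D(\tau)\ge h_0$, then
\[
\rho_\alpha\le c_\gamma\,\alpha^\gamma\log(e/h_0).
\]
\end{Pro}

\begin{proof}
We may assume that $z=\bar\Phi^{-1}(\alpha)\ge1$. By continuity we may replace $\Gamma$ in \eqref{basic} by a finite subset on which $A>0$. Put $\sigma^2=S^2A$ and $\sigma_*=\max_\Gamma\sigma$. By \eqref{basic}, $\sqrt2\,\delta_\alpha\ge z\sigma_*$. From $2(1/S-1)\le A\le2(1/S-1)/h_0$ we get
\[
g(A)\le\sigma^2\le g(A)/h_0^2,\qquad g(A)=A/(1+A/2)^2.
\]

Fix $R>1$ with $2R\gamma<1$, and split $\Gamma$ into the sets on which $R^k\le A<R^{k+1}$, $k\in\mathbb Z$. Let $B$ be one of them, with last point $t_1$, and put $\sigma_B=\max_B\sigma$ and $w=z\sigma_*/(\sigma_B\sqrt{2R})$. On $B$,
\[
b\ge w\sqrt{2A(t_1)}\ge w\big(\sqrt{a_T(t_1)}+\sqrt{a_U(t_1)}\big).
\]
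By the reflection principle for $M_T$ and $-M_U$, the probability that $M>b$ somewhere on $B$ is at most $4\bar\Phi(w)$.

If $\sigma_B>2^{-j}\sigma_*$, then $B$ contains a point at which $4^{-j}h_0^2\sigma_*^2<g(A)\le\sigma_*^2$. Since $g(A)$ is within constant factors of $\min(A,1/A)$, there are $O(j\log(e/h_0))$ such sets. Hence, with constants depending only on $R$,
\[
\rho_\alpha\le c\log(e/h_0)\sum_{j\ge1}j\,e^{-4^{j-1}z^2/(4R)}\le c'\log(e/h_0)\,e^{-z^2/(4R)} .
\]
The last factor is $O(\alpha^\gamma)$ because $2R\gamma<1$.
\end{proof}

The remaining proofs use three known inequalities. In the first two, $X$ and $Y$ are centred Gaussian vectors and the $c_i$ are constants.

G1 (Slepian \cite{Sl}): If $\var X_i=\var Y_i$ and $\cov(X_i,X_j)\ge\cov(Y_i,Y_j)$ for all $i,j$, then $P(X_i\le c_i\text{ for all }i)\ge P(Y_i\le c_i\text{ for all }i)$.

G2: If $\var X_i\le\var Y_i$ and $\var(X_i-X_j)\le\var(Y_i-Y_j)$ for all $i,j$, then $E\psi(\max_i(X_i-c_i))\le E\psi(\max_i(Y_i-c_i))$ for every increasing convex $\psi$. This is the Sudakov-Fernique inequality with shifts \cite{Vi}, applied after adding a zero coordinate with an arbitrary shift.

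G3 (Gebelein and Nelson, see \cite{Ja}): Let $\xi,\xi'$ be jointly normal with correlation $\kappa\ge0$, and let $f(\xi),g(\xi')\in[0,1]$ have means $p,p'$. Then $Ef(\xi)g(\xi')$ is at most $pp'+\kappa\sqrt{pp'}$ and at most $(pp')^{1/(1+\kappa)}$.

Total positivity removes the effect seen in Theorem \ref{one}.

\begin{The}\label{tp2}
Let $\bar\rho_\alpha$ be the supremum of $\rho_\alpha$ over all $\tau$ and all models satisfying A1, A2 and $H_0$ in which $P(T>s,U>t)$ is TP$_2$. Then $\bar\rho_\alpha/\alpha\to1$ as $\alpha\to0$.
\end{The}

\begin{proof}
Independent samples with $S_T=S_U$ give $\bar\rho_\alpha\ge\alpha$. For the upper bound we again take $\Gamma$ finite, with $A>0$ on it. For $B\subset\Gamma$, let $\rho(B)$ and $p(B)$ be the two probabilities in \eqref{basic} with $B$ in place of $\Gamma$. All terms $o(1)$ refer to $\alpha\to0$ and are uniform in the model.

\emph{Step 1: covariances.} The function
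\[
r(s,t)=E[L_T(s)L_U(t)]=\frac{P(T>s,U>t)}{S_T(s)S_U(t)}
\]
is TP$_2$ and equals $1$ on the axes. So it increases in each argument. If $r_{11},r_{12},r_{21},r_{22}$ are its values at the corners of a rectangle, then
\[
r_{11}(r_{22}-r_{12}-r_{21}+r_{11})\ge(r_{12}-r_{11})(r_{21}-r_{11})\ge0 .
\]
Thus $r(ds,dt)$ is a nonnegative measure. By \eqref{infl} and A2, the covariance of an increment of $M_T$ with an increment of $M_U$ is the integral over a rectangle of
\[
\frac{P(C\ge s,D\ge t)}{H_C(s)H_D(t)}\,r(ds,dt),
\]
which is nonnegative. It follows that, for $s\le t$,
\begin{equation}\label{neg}
\var(M(t)-M(s))\le A(t)-A(s),\qquad\cov(M(s),M(t)-M(s))\le0 .
\end{equation}

\emph{Step 2: if $\max_BA\le\frac32\min_BA$, then $\rho(B)\le(1+o(1))p(B)$.} Let $t_0=\min B$, $\sigma^2=A(t_0)$ and $z=b(t_0)/\sigma$. Then $\bar\Phi(z)\le p(B)\le\alpha$, so we may assume $z\ge1$. Put
\[
N_1(t)=M(t)-M(t_0),\qquad N_3(t)=W(A(t))-W(A(t_0)),
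\]
and let $N_2(t)$ be the residual of $N_1(t)$ after regression on $M(t_0)$. Write $\Xi_i=\max_B(N_i-b)/\sigma$. By \eqref{neg}, G2 bounds increasing convex functions of $\Xi_1$ and $\Xi_2$, in expectation, by those of $\Xi_3$.

If $M(t_0)\le0$, then $M\le N_1$. If $M(t_0)>0$, then $M\le M(t_0)+N_2$, because the regression coefficients are nonpositive. Moreover $M(t_0)$ is independent of $N_2$ and has variance at most $\sigma^2$. Hence
\[
\rho(B)\le P(\Xi_1>0)+E\min\{\Phi(\Xi_2),\tfrac12\}.
\]
Let $\psi$ equal $\Phi$ on $(-\infty,0]$ and continue along the tangent at $0$. It is increasing and convex, and $\min\{\Phi(y),\frac12\}\le\psi(y)\le\Phi(y)+e^{2zy}$. Since $I(y>0)\le e^{2zy}$ and $E\Phi(\Xi_3)=p(B)$, G2 gives
\[
\rho(B)\le p(B)+2Ee^{2z\Xi_3}.
\]
The function $b$ is nondecreasing, so $\Xi_3$ is stochastically smaller than $|W(1/2)|-z$. Thus $Ee^{2z\Xi_3}\le2e^{-z^2}=o(\bar\Phi(z))$, which proves the claim.

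\emph{Step 3: separated sets.} Fix $\theta>1$. Let $B_k\subset\Gamma$ satisfy $\min_{B_k}A\ge\theta^{k-j}\max_{B_j}A$ for $j<k$. We claim that $\mu=\sum_kp(B_k)\le(1+o(1))\alpha$.

Let $\chi_k$ be the indicator that $W\circ A>b$ somewhere on $B_k$. Condition on $W$ at the times $\max_{B_j}A$ and $\min_{B_k}A$. These two values have correlation at most $\theta^{-(k-j)/2}$. The Markov property and G3 give
\[
\cov(\chi_j,\chi_k)\le\min\{\theta^{-(k-j)/2},\alpha^c\}\sqrt{p(B_j)p(B_k)},\qquad c=\frac{\sqrt\theta-1}{\sqrt\theta+1}.
\]
Therefore $\var\sum_k\chi_k\le(1+\eta)\mu$, where $\eta=2\sum_{i\ge1}\min\{\theta^{-i/2},\alpha^c\}=o(1)$. By the Cauchy-Schwarz inequality,
\[
\alpha\ge P\Big(\sum_k\chi_k>0\Big)\ge\frac{\mu}{\mu+1+\eta},
\]
and the claim follows.

\emph{Step 4: conclusion.} We use long and short blocks, as in the double sum method \cite{Pi}. Fix an integer $m\ge2$, let $\theta=(3/2)^{1/m}$, and let $\Gamma_k$ be the part of $\Gamma$ where $\theta^k\le A<\theta^{k+1}$. Step 3, applied to even and to odd $k$, gives $\sum_kp(\Gamma_k)\le(2+o(1))\alpha$. So some residue class of $k$ modulo $m$ contributes at most $(2+o(1))\alpha/m$.

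Merge the other sets into runs of $m-1$ consecutive ones. Step 3 applies to these runs. Step 2 applies to each run and to each $\Gamma_k$ in the chosen class. A union bound now gives $\rho(\Gamma)\le(1+2/m+o(1))\alpha$, and $m$ is arbitrary.
\end{proof}

The theorem covers shared frailty models. In them $P(T>s,U>t)=\mathcal L(\Lambda_1(s)+\Lambda_2(t))$ for a Laplace transform $\mathcal L$ and increasing $\Lambda_1,\Lambda_2$. This function is TP$_2$ because $\mathcal L$ is log-convex.

\section{The least favourable pairing. The case of uncensored samples}

In this section $C=D=\infty$, so $\Delta_n$ is the one-sided Smirnov statistic on $(0,\tau)$. Define
\[
P^*(x)=\sup\,\lim_{n\to\infty}P(\sqrt2\,\Delta_n>x),
\]
where the supremum is over all $\tau$ and all laws of $(T,U)$ satisfying A1 and $H_0$. For independent samples the corresponding supremum is $e^{-x^2}$.

We call \emph{half-turn} the pairing in which $T$ and $U$ have the same continuous distribution function $F$ and $F(U)=F(T)+\frac12$ modulo $1$. Put
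\[
\Psi(x)=\sum_{j=1,3,5,\ldots}\frac{8\,\bar\Phi(jx)}{j(4-j^2)}
=\frac83\bar\Phi(x)-\frac8{15}\bar\Phi(3x)-\frac8{105}\bar\Phi(5x)-\cdots.
\]

\begin{The}\label{half}
For every $x>0$ we have $\Psi(x)\le P^*(x)\le4\bar\Phi(x)$, and the half-turn attains $\Psi(x)$ in the limit $\tau\to\infty$. Moreover,
\[
P^*(x)=\Psi(x)\qquad\text{for all }x\ge10/3 .
\]
\end{The}

The proof reduces the problem to increments of $W$ over a moving window, and then enlarges the windows one at a time. We need two lemmas. The first is an elementary consequence of the fluctuation theory in \cite[Chapter XII]{Fe}.

\begin{Lem}\label{walk}
Let $p_k(c)$ be the probability that a random walk with $N(c,1)$ steps is positive at times $1,\ldots,k$. For $c>0$ and $k\ge1$,
\[
p_k(c)\le(1+2c\sqrt{2k})\,p_k(0).
\]
\end{Lem}

\begin{proof}
Let $X_j$ be the walk and $\sigma$ the first $j\ge1$ with $X_j\le0$. The likelihood ratio of drift $c$ to drift $-c$ at time $j$ is $e^{2cX_j}$. Hence
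\[
p_k(c)-p_\infty(c)=E_{-c}[e^{2cX_\sigma};\sigma>k]\le p_k(-c)\le p_k(0).
\]
By Wald's identity and the duality relation $E_{-c}\sigma=1/p_\infty(c)$,
\[
p_\infty(c)=E_{-c}[1-e^{2cX_\sigma}]\le2c\,E_{-c}|X_\sigma|=2c^2/p_\infty(c).
\]
So $p_k(c)\le p_k(0)+\sqrt2\,c$. Finally, Sparre Andersen's formula gives $p_k(0)=\binom{2k}k4^{-k}\ge1/(2\sqrt k)$.
\end{proof}

Write $W(l,u]=W(u)-W(l)$. By L\'evy's theorem on $W$ minus its running minimum,
\begin{equation}\label{levy}
P\Big(\max_{0\le l\le u\le1}W(l,u]>x\Big)=P\Big(\max_{[0,1]}|W|>x\Big)\le4\bar\Phi(x).
\end{equation}
Let $h=1/N$. A \emph{lattice path} is a sequence $(l_j,u_j)$, $j=0,\ldots,2N$, from $(0,0)$ to $(1,1)$ with $l_j\le u_j$, in which each step increases one coordinate by $h$.

\begin{Lem}\label{flip}
Let $x\ge10/3$. Suppose that a lattice path visits $(l-h,u)$, $(l,u)$ and $(l,u+h)$ at times $i-1$, $i$ and $i+1$. Replacing $(l,u)$ by $(l-h,u+h)$ does not decrease $P(\max_jW(l_j,u_j]>x)$.
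\end{Lem}

\begin{proof}
For $0\le\theta\le h$ put $Z=Z_i=W(l-\theta,u+\theta]$, which has variance $v=u-l+2\theta\le1$. Put $Z_j=W(l_j,u_j]$ for $j\ne i$. Divide these other indices into
\[
J_-=\{j<i:u_j\ge l\},\qquad J_+=\{j>i:l_j\le u\},
\]
and the remaining set $J_0$. The sets $J_-$ and $J_+$ are nonempty intervals adjacent to $i$. For $j\in J_0$, $Z_j$ is uncorrelated with $Z$. The differences $Y_j=Z-Z_j$ are
\begin{equation}\label{diff}
\begin{aligned}
Y_j&=W(u_j,u+\theta]-W(l_j,l-\theta],&&j\in J_-,\\
Y_j&=W(l-\theta,l_j]-W(u+\theta,u_j],&&j\in J_+.
\end{aligned}
\end{equation}
In each line the two intervals are disjoint, grow with $|j-i|$, and have total length $|j-i|h$. So on each of $J_-$ and $J_+$ the $Y_j$ form a random walk with $N(0,h)$ steps, and $|J_\pm|h\le1$. Also $s_j=\cov(Y_j,Z)$ is the length of the first interval, so $0\le s_j\le\min(v,|j-i|h)$.

To make $(Z_j)$ nondegenerate, add to the $Z_j$ on $J_-$ and on $J_+$ two independent random walks with $N(0,\epsilon)$ steps, started from $0$ at $i$. On $J_0$ add independent $N(0,\epsilon)$ variables. The $Y_j$ are still random walks, now with step variance $h+\epsilon$. Covariances with $Z$, and between different index sets, do not change. It is enough to prove the result for all small $\epsilon$.

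\emph{The derivative.} Let $0<\theta<h$, and define
\[
E_\pm=\{Y_j\ge0\text{ for }j\in J_\pm\},\qquad E_0=\{Z_j\le x\text{ for }j\in J_0\},
\]
\[
Q(y)=P(E_-\cap E_+\cap E_0\mid Z=y),\qquad f(y)=\frac{e^{-y^2/(2v)}}{\sqrt{2\pi v}}\,Q(y).
\]
As functions of $\theta$, the variance of $Z$ has derivative $2$, and $\cov(Z,Z_j)$ has derivative $1$ for $j\in J_-\cup J_+$. All other covariances are constant. If $F_\theta$ is the joint distribution function of $(Z_j)$, Plackett's identity \cite{Pl} gives
\[
\frac{d}{d\theta}F_\theta(x,\ldots,x)=\Big(\partial_i+\sum_{j\in J_-\cup J_+}\partial_j\Big)\partial_iF_\theta(x,\ldots,x)=f'(x).
\]
By Pr\'ekopa's theorem \cite{Pr}, $Q$ is log-concave. So $f$ has a unique mode $m$, and $f(y)\le f(m)e^{-(y-m)^2/(2v)}$. It suffices to show that $m<10/3$, for then $f'(x)\le0$.

\emph{An inequality for the mode.} Consider the three groups $(-Y_j)_{J_-}$, $(-Y_j)_{J_+}$ and $(Z_j)_{J_0}$. For $j\in J_-$ and $k\in J_+$, \eqref{diff} gives
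\[
\cov(Y_j,Y_k)=(s_j+s_k-v)_+\ge0 .
\]
For $j\in J_\pm$ and $k\in J_0$ we have $\cov(-Y_j,Z_k)=\cov(Z_j,Z_k)\ge0$. By \eqref{levy}, $P(E_0)\ge0.99$ for small $\epsilon$. Comparing with independent groups through G1,
\[
\int f=P(E_-\cap E_+\cap E_0)\ge0.99\,P(E_-)P(E_+).
\]
Given $Z$, the sign between the first two groups is reversed, since
\[
\cov(Y_j,Y_k\mid Z)=(s_j+s_k-v)_+-s_js_k/v\le0 .
\]
So G1 gives $Q\le Q_-Q_+$, where $Q_\pm(y)=P(E_\pm\mid Z=y)$. As $\int f\le\sqrt{2\pi v}\,f(m)$, we obtain
\begin{equation}\label{mode}
0.99\le e^{-m^2/(2v)}\,\frac{Q_-(m)}{P(E_-)}\,\frac{Q_+(m)}{P(E_+)}.
\end{equation}

\emph{Bounding the mode.} Suppose that $m\ge10/3$. The regression coefficients $s_j/v$ of $Y_j$ on $Z$ lie between $0$ and $|j-i|h/v$. In particular $Q_\pm$ is nondecreasing. With $k=|J_\pm|$,
\begin{align*}
\Phi(1)\,Q_\pm(m)&\le EQ_\pm(Z+m+1)\\
&=P\big(Y_j+(m+1)s_j/v\ge0\text{ for }j\in J_\pm\big)\\
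&\le p_k\big((m+1)\sqrt h/v\big).
\end{align*}
Since $P(E_\pm)=p_k(0)$, $kh\le1$ and $v\le1$, Lemma \ref{walk} bounds the right-hand side of \eqref{mode} by
\[
\frac{e^{-m^2/(2v)}}{v^2}\cdot\frac{\{1+2\sqrt2(m+1)\}^2}{\Phi(1)^2}.
\]
For $m\ge10/3$ and $v\le1$, this expression increases in $v$ and decreases in $m$. At $v=1$ and $m=10/3$ it is less than $249\,e^{-50/9}<0.97$. This contradicts \eqref{mode}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
Put $u(t)=P(T\wedge U\le t)$ and $l(t)=P(T\vee U\le t)$. On $\Gamma$, the process $G$ has the covariances of the centred variables $I(T>t)-I(U>t)$. Thus, for $s\le t$ in $\Gamma$,
\begin{equation}\label{window}
\cov(G(s),G(t))=P(T\wedge U\le s,\ T\vee U>t)\ge(u(s)-l(t))_+,
\end{equation}
with equality when $s=t$. This is the bound behind the diagonal copulas of Fredricks and Nelsen \cite{FN}. Its right-hand side is the covariance function of $W(l(t),u(t)]$. By \eqref{limit} and G1,
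\[
\lim_{n\to\infty}P(\sqrt2\,\Delta_n>x)\le P\Big(\max_{t\le\tau}W(l(t),u(t)]>x\Big).
\]
Together with \eqref{levy}, this gives $P^*(x)\le4\bar\Phi(x)$.

Now let $x\ge10/3$. Round $l(t)$ and $u(t)$ down to multiples of $h$. Both functions are nondecreasing, so the rounded points lie on one lattice path. Finitely many applications of Lemma \ref{flip} turn this path into the one through $(0,1)$. Letting $h\to0$ and using the continuity of $W$, we get $P^*(x)\le P(Z^*>x)$, where
\[
Z^*=\max\Big\{\max_{[0,1]}W,\ W(1)-\min_{[0,1]}W\Big\}.
\]

For the half-turn, $F(T\wedge U)$ is uniform on $(0,\frac12)$ and $F(T\vee U)=F(T\wedge U)+\frac12$. Hence $u=\min(2F,1)$, $l=(2F-1)_+$, and equality holds in \eqref{window}. Letting $\tau\to\infty$ gives $P^*(x)\ge P(Z^*>x)$ for every $x>0$.

It remains to compute this probability. If $W(1)=y<x$, then $Z^*\le x$ exactly when $W$ stays in $[y-x,x]$. By the method of images,
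\begin{align*}
P(Z^*\le x)&=\int_{-\infty}^x\sum_{k\in\mathbb Z}\big\{\varphi(y+2k(2x-y))-\varphi((2k+1)(2x-y))\big\}\,dy\\
&=\Phi(x)+\sum_{j=3,5,\ldots}\frac{\bar\Phi(jx)}{j-2}+\sum_{j=1,3,\ldots}\Big(\frac1{j+2}-\frac2j\Big)\bar\Phi(jx),
\end{align*}
and this equals $1-\Psi(x)$.
\end{proof}

Some restriction on $x$ is necessary. Divide the quantile scale into $K$ equal intervals and apply a half-turn inside each. At the midpoints, the values of $G$ are independent with variance $1/K$, so $1-P^*(K^{-1/2})\le\Phi(1)^K$. On the other hand, G1 gives $1-\Psi(x)\ge(2\Phi(x)-1)^2$, which has order $1/K$ at $x=K^{-1/2}$. Hence $P^*(K^{-1/2})>\Psi(K^{-1/2})$ for large $K$.

\section{Consequences for sizes and critical values}

For uncensored data with equal marginals, $\sqrt2\,\delta_\alpha$ increases to Smirnov's value $\sqrt{\log(1/\alpha)}$ as $\tau\to\infty$. With that critical value and $\alpha=0.05$, Theorem \ref{half} shows that the half-turn gives asymptotic size $0.111$ in the limit $\tau\to\infty$, and that no pairing gives more than $0.167$.

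For $\alpha\le e^{-100/9}$, the worst size with Smirnov's critical value is exactly $\Psi(\sqrt{\log(1/\alpha)})$, and
\[
\Psi\big(\sqrt{\log(1/\alpha)}\big)\sim\frac83\Big(\frac{\alpha}{2\pi\log(1/\alpha)}\Big)^{1/2}\qquad\text{as }\alpha\to0 .
\]
So Proposition \ref{light} fails for every $\gamma>1/2$, and for fixed $h_0$ the worst size is $\alpha^{1/2+o(1)}$.

The theorem also gives the smallest constant critical value for $\Delta_n$ that is asymptotically valid for every uncensored pairing. At levels $\alpha\le0.001$ it equals $\Psi^{-1}(\alpha)/\sqrt2$, because $\Psi(10/3)>0.001$. At level $0.001$ this is $2.38$, against $1.86$ for independent samples. At level $0.05$ it lies between $1.47$ and $1.59$, against $1.22$.

\section{Discussion}

The critical value of \cite{BMV} cannot be carried over to censored pairs on the strength of positive dependence alone. In the classical chain of dependence notions, only total positivity controls the size uniformly over the censoring distribution. When the pairs are observed, the difficulty can be avoided by calibrating with the covariance of $G$ in place of that of $G_{T,U}$. Our results measure what is lost when this is not done or cannot be done.

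Three limitations should be noted.
\begin{enumerate}
\item The threshold $10/3$ comes from the estimates in Lemma \ref{flip}. We have not proved that the half-turn is least favourable at the levels $0.05$ and $0.01$.
\item Theorem \ref{tp2} is a statement about small $\alpha$. It allows censoring and non-exchangeable pairs, but it does not give the exact inequality $\rho_\alpha\le\alpha$, so it complements the result of \cite{RP} without containing it.
\item All sizes are limits as $n\to\infty$ with the model and $\tau$ fixed. The example in Theorem \ref{one} rules out a uniform guarantee, but its limit is approached only in extremely large samples.
\end{enumerate}

\end{document}
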